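# A single weighted sum keeps three quarters of the information on proportional-odds change in likelihood-ratio ordered item response models

Claude

*Autonomous unpublished manuscript*

## Abstract

Clinical rating scales are scored by adding points. Item response theory (IRT) uses the whole answer pattern, and the weights it implicitly gives to the answers vary with the patient's severity. We ask how much is lost by insisting on one fixed table of points.

We bound this loss for scales that weight each answer increment separately, as Benesh et al. proposed for Parkinson's disease. Assume that answers are independent given the patient's state, that each question's answer distribution increases with severity in the likelihood ratio order, and that the change to be detected is a proportional-odds shift. We prove that one fixed scale retains at least 3/4 of the Fisher information, at all severities simultaneously. This holds for any number of questions and answers, with no parametric form for the response curves. The constant is optimal when severity may differ between questions. In the logistic graded response model, explicit weights retain 9/11, and no weights can guarantee more than 8/9. With one weight per question and $k+1$ answers, the exact guarantee is $4k/(k+1)^2$. For small changes, a trial using the fixed scale needs at most 4/3 times as many patients as a trial using the best change score, and at most 11/9 times as many in the logistic model.

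## 1 Introduction

Progression of Parkinson's disease is usually measured by the MDS-UPDRS [2], a sum of five-level answers. Benesh et al. [1] kept the sum format but gave every increment of every question its own weight. They chose the weights so that later visits tend to score higher than earlier ones, and they found substantial gains in two cohorts. Their motivation included reducing the size of clinical trials.

The main alternative is to abandon the sum. IRT analyses, often based on the graded response model [3–5], extract information from the full answer pattern. A weighted sum loses nothing in special exponential-family models, where it is a sufficient statistic [6, 7]. Outside these models, and already in the graded response model, the best weights for a mild patient differ from the best weights for an advanced one. The relative merits of sums and pattern scores remain under debate [8, 9].

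This leaves a basic question behind the approach of [1]. Can even the best fixed weights fall far short of IRT, or is there a limit to what a more elaborate index can gain?

We show that there is a limit and determine it exactly. We assume conditional independence of the answers, likelihood ratio ordering of each question, and a proportional-odds change. The benchmark is an index that knows the patient's true answer distributions. One fixed scale always achieves 3/4 of its squared signal-to-noise ratio. The separate weighting of increments is essential, since the guarantee for per-question weights tends to zero as the number of answers grows. The proof constructs the weights, and rests on an inequality for the correlations between increments that survives averaging over patients.

## 2 Results

Throughout, answers are independent given the patient's *profile*, which specifies a severity for each question. The usual model with one latent trait is a special case. Unless stated otherwise, change is a proportional-odds shift.

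The *efficiency* of a scale is the fraction of the Fisher information that it retains. A scale has *guarantee* $c$ if its efficiency is at least $c$ at every profile. Section 4 gives the definitions, and Supplementary A gives the formal statements and proofs. Table 1 summarizes the results.

| Weights | Model for each question | Best guarantee in the worst case |
|---|---|---|
| Per increment | Likelihood ratio ordered | **Exactly 3/4** |
| Per increment | Logistic graded response | Between 9/11 and 8/9 |
| Per increment | Only stochastically increasing, $k+1$ answers | Exactly $4k/(k+1)^2$ |
| Per increment | Probit, change along the latent trait | 0 |
| Per question | Logistic graded response or arbitrary, $k+1$ answers | Exactly $4k/(k+1)^2$ |

Table 1: Efficiency of fixed sums. The worst case is over all questionnaires of the given type and all profiles. The upper bounds in rows 1, 3 and 4 use profiles in which severity differs between questions.

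### 2.1 One scale for all severities

If every question is likelihood ratio ordered, some scale has guarantee 3/4 (Theorem 1). The bound does not depend on the number of questions, the number of answers or the shape of the response curves. No larger constant holds for this class.

The relative weights of the increments within a question depend on that question alone. They remain valid when other questions are added or removed, and when a treatment affects some questions more than others.

### 2.2 Explicit weights for the graded response model

In the logistic graded response model the rule is simple:

> *Weight the step between two adjacent answers by the discrimination of the question times the average peak height of their two response curves.*

The peak height is 1 for the lowest and highest answers. It is $\tanh(h/4)$ for an answer whose thresholds are $h$ logits apart. For example, gaps of 3, 1 and 0.2 logits give relative increments 0.82, 0.44, 0.15 and 0.52.

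This scale has guarantee 9/11. A single three-answer question shows that no rule can guarantee more than 8/9 (Theorem 2).

### 2.3 Which ingredients are needed

With one weight per question, the exact guarantee is $4k/(k+1)^2$, which is 64% for five answers. The same value applies to increment weights if likelihood ratio order is weakened to stochastic order (Theorem 3).

Proportional odds can be relaxed at the cost of a smaller constant. For threshold models with a positive, continuously differentiable, log-concave noise density, a positive guarantee exists for all questionnaires exactly when the log-density has bounded slope (Theorem 4). The logistic link satisfies this condition and the probit link does not.

### 2.4 Sample size and consistency

Let $c=3/4$ for ordered questions, or $c=9/11$ for the logistic model. Suppose that the two visits are conditionally independent, the change is small, and its mean does not depend on the profile. In any cohort, the fixed scale then attains at least $c$ times the squared mean-to-standard-deviation ratio of any change score (Theorem 5). A trial comparing mean changes therefore needs at most $1/c$ times as many patients.

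A similar statement holds for *consistency*, the criterion of [1]: the probability that the later visit scores higher. In long questionnaires where no question dominates, the fixed scale matches the best possible index once the change is enlarged by the factor $1/\sqrt c$. If change is proportional to time, 12 months become at most 13.9 months, or 13.3 months in the logistic model.

## 3 Discussion

**Contributions and key findings.** Under our assumptions, increment weights make the sum format nearly as informative as the full answer pattern. They also bound what remains to be gained. Once the weights are well chosen, no nonlinear or patient-specific change score can cut the sample size for a small change by more than a quarter.

**Implications for clinical practice.** The guarantee is reachable without solving the NP-hard consistency problem of [1]. Their convex formulation MeanDiff-SV maximizes the mean change minus a multiple of its variance. When its upper bounds on the weights are inactive, its population optimum maximizes the mean-to-standard-deviation ratio over all scales. It therefore inherits the bound of Theorem 5(a) without fitting an IRT model.

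**Other approaches.** The measure of information in a score, and the optimality of discrimination weights for binary logistic questions, are due to Birnbaum [6]. Likelihood ratio ordered questions form the nonparametric partial credit model [10]. The proportional-odds model and its information formula are from [11, 12]. Maximin scores for ordered categories were studied by Abelson and Tukey [13] and by Podgor et al. [14], for specified sets of alternatives or candidate scores. We know of no earlier constant that holds over a whole nonparametric family of answer distributions, or over all graded response models.

The closest inequality we know says that the standard deviation is at most Gini's mean difference when both tails are light, with equality for the exponential law. Mohammed [15] proves this using Chebyshev's correlation inequality. It yields the value 3/4 for continuous log-concave location families, where the natural scoring is given in advance. In Theorem 1 the distributions may change shape, and the scoring has to be found. The weights in Lemma 3 coincide with the weighting of a finite subset of the line computed by Leinster and Willerton [16]. The quadratic form bound in that lemma is Schur's test.

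**Limitations and future work.** Our efficiency is local: it concerns small changes, and Theorem 5 does not cover covariate-adjusted analyses. Conditional independence allows persistent symptom profiles and several latent traits, but not correlated noise within a visit. The results concern population quantities, and we did not analyze patient data. We did not determine the exact constant for the logistic model, and conjecture that it is 8/9.

**Other domains.** The arguments apply to any ordinal instrument that satisfies the assumptions, including educational tests and patient-reported outcomes.

## 4 Methods

### 4.1 Encoding and model

A question has answers $X\in\{0,\dots,k\}$. As in [1], it is encoded by the *items* $x_i=\mathbf 1\{X\ge i\}$ for $i=1,\dots,k$. For an answer distribution $p$, put
$$F_i=\Pr(X\ge i),\qquad f_i=F_i(1-F_i),$$
with $F_0=1$ and $F_{k+1}=0$.

Each question has a family $\mathcal P=\{p^\theta\}$ of answer distributions, indexed by a real severity. The family is *ordered* if
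$$p^\theta_a\,p^{\theta'}_b\ \ge\ p^\theta_b\,p^{\theta'}_a\qquad\text{for all } a<b,\ \theta<\theta'.$$
A *shift* by $\varepsilon$ multiplies every odds $F_i/(1-F_i)$ by $e^\varepsilon$. In the *logistic graded response model*, $\operatorname{logit}F_i=\theta-\tau_i$ with $\tau_1<\dots<\tau_k$, so a shift is a move along the family.

A *questionnaire* is a finite list of questions with families $\mathcal P_j$ and discriminations $a_j>0$. A *profile* selects one distribution from each family, and the answers are independent given the profile. A *change* of size $\varepsilon$ shifts question $j$ by $a_j\varepsilon$. The classical one-trait model consists of the profiles with $\theta_j=a_j\theta$.

### 4.2 Evaluation

A *scale* is a sum $S=\sum_j a_j\,w^j\cdot x^j$ with nonnegative weight vectors $w^j$. Let $\mathbf I$ be the Fisher information of all the answers about $\varepsilon$, at $\varepsilon=0$. At a profile with $\mathbf I>0$, the efficiency of $S$ is
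$$\frac{(d\,\mathbb E S/d\varepsilon)^2}{\operatorname{Var}(S)\,\mathbf I},$$
taken as zero if $\operatorname{Var}S=0$. By the Cramér–Rao inequality, no function of the answers has efficiency above 1. The likelihood score, which depends on the profile, attains 1.

### 4.3 Construction of the weights

Fix a question and a cohort. Let $X,X'$ be independent answers of the same random patient in the same state. For $1\le b<k$ set
$$\kappa_b=\frac{\Pr(X<b,\ X'>b)}{\sqrt{\Pr(X<b\le X')\,\Pr(X\le b<X')}},$$
and put $\kappa_0=\kappa_k=0$. Define
$$t_b=\frac{1-\kappa_b}{1+\kappa_b},\qquad \omega_i=\frac{t_{i-1}+t_i}{2}.\tag{1}$$
These weights require only the test–retest table. For an ordered family of strictly positive distributions, we show that they achieve 3/4 on that cohort. A minimax argument then gives one weight vector for all cohorts. In the logistic model, (1) does not depend on the cohort at all.

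# Appendices

## A Supplementary text

### A.1 Terminology and basic identities

The covariance matrix of the items has entries $C_{il}=(1-F_i)F_l\ge0$ for $i\le l$. Under a shift,
$$\frac{dF_i}{d\varepsilon}=f_i,\qquad \frac{dp_b}{d\varepsilon}=p_bs_b,\qquad s_b=1-F_b-F_{b+1}\in[-1,1].$$
Define
$$M_p(w)=\sum_i w_if_i,\qquad V_p(w)=w^{\mathsf T}Cw,\qquad I_p=\operatorname{Var}s_X=\frac13\sum_b(p_b-p_b^3).$$
For the last formula, obtain $X$ by cutting a uniform variable $Y$ on $[0,1]$. Then $s_X=\mathbb E[2Y-1\mid X]$. The total variance of $2Y-1$ is $1/3$, and its variance within cell $b$ is $p_b^2/3$.

The increments of $s$ are $d_i=s_i-s_{i-1}=p_{i-1}+p_i$. Since $\operatorname{Cov}(x_i,s_X)=f_i$, we have
$$Cd=f,\qquad d\cdot f=I_p.\tag{2}$$

For a questionnaire, let $\mathbf M,\mathbf V,\mathbf I$ be the sums of $M,V,I$ over the questions, with coefficients $a_j^2$. The efficiency is $\mathbf M^2/(\mathbf V\mathbf I)$. For a distribution $\pi$ on a family, a bar denotes the $\pi$-average.

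We use three standard facts.

- **Chebyshev's inequality.** A nondecreasing and a nonincreasing function of one real variable have nonpositive covariance.
- **Total positivity** [17]. Call a nonnegative kernel TP$_2$ if all its $2\times2$ minors are nonnegative. Compositions of TP$_2$ kernels are TP$_2$. In particular, an ordered family stays ordered when a TP$_2$ Markov kernel is applied to the answer.
- **Minimax** [18]. For a continuous concave–convex function on a product of compact convex sets, max-min equals min-max.

### A.2 From questions to questionnaires

The key inequality for a single question is
$$2M_p(w)-V_p(w)\ \ge\ c\,I_p\qquad\text{for all }p\in\mathcal P.\tag{3}$$

**Lemma 1:** Let $c>0$.

(a) If every question satisfies (3), the resulting scale has guarantee $c$.

(b) Let $\pi$ have finite support, rational probabilities and $\bar I>0$. Suppose $\bar M(w)^2<c\,\bar V(w)\bar I$ for every $w\ge0$ with $\bar V(w)>0$. Then a questionnaire made of suitably many copies of the question has no scale with guarantee $c$.

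**Proof:** (a) Summing (3) gives $2\mathbf M-\mathbf V\ge c\mathbf I$. If $\mathbf I>0$, then $\mathbf M>0$ and hence $\mathbf V>0$. Now use $\mathbf M^2/\mathbf V\ge2\mathbf M-\mathbf V$.

(b) Take $a_j=1$, and enough copies that the distributions can occur in the exact proportions $\pi$. Consider the scales satisfying $\mathbf M>0$ and $\mathbf M\ge\sqrt{c\mathbf I}\sqrt{\mathbf V}$ at all such profiles. They form a convex set, because $\mathbf M$ is linear in the weights and $\sqrt{\mathbf V}$ is a seminorm. The set is invariant under permuting the copies. If it were nonempty, averaging over permutations would give a member with the same $w$ on every copy. Its efficiency would be $\bar M^2/(\bar V\bar I)<c$, a contradiction. ■

### A.3 Weights for a cohort

**Lemma 2:** Let $u,p,v>0$ have sum 1. Put
$$\kappa=\frac{uv}{\sqrt{u(1-u)v(1-v)}},\qquad t=\frac{1-\kappa}{1+\kappa}.$$
Then $p\le t$, with equality when $u=v$, and
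$$2t\,[u(1-u)+v(1-v)]=p-p^3+p(t-p)^2.$$

**Proof:** Since $(1-u)(1-v)=uv+p$, we have $\kappa^2=uv/(uv+p)$. Equivalently,
$$uv=\frac{p(1-t)^2}{4t}.$$
The first assertion follows because $uv\le(1-p)^2/4$ and $(1-y)^2/y$ decreases on $(0,1]$. Next, $u(1-u)+v(1-v)=p(1-p)+2uv$. The left side of the identity is therefore $2tp(1-p)+p(1-t)^2$, which equals the right side. ■

For the rest of this subsection, $\pi$ is a distribution on an ordered family of strictly positive answer distributions. Set
$$R_{il}=\frac{\bar C_{il}}{\sqrt{\bar f_i\bar f_l}}.$$
The quantities in Section 4.3 are $\kappa_b=R_{b,b+1}\in(0,1)$ for $1\le b<k$. Let $t_b$ and $\omega_i\in(0,1]$ be as in (1).

**Lemma 3:** For every $z\in\mathbb R^k$,
$$\bar V(z)\le\sum_i \frac{z_i^2\bar f_i}{\omega_i}.$$
In particular, $\bar V(\omega)\le\bar M(\omega)$.

**Proof:** Fix $i<h<l$, and put
$$g_-=\Pr(X<i\mid X<h),\qquad g_+=\Pr(X\ge l\mid X\ge h).$$
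For each answer distribution,
$$C_{ih}=f_hg_-,\qquad C_{hl}=f_hg_+,\qquad C_{il}=f_hg_-g_+.$$
The family is ordered, so $g_-$ is nonincreasing in severity and $g_+$ is nondecreasing. Apply Chebyshev's inequality under the measure proportional to $f_h\,d\pi$. It gives $\bar C_{il}\bar f_h\le\bar C_{ih}\bar C_{hl}$, that is,
$$R_{il}\le R_{ih}R_{hl}.$$
Hence $0\le R_{il}\le K_{il}$, where $K$ is the symmetric matrix with $K_{ii}=1$ and $K_{il}=\kappa_i\cdots\kappa_{l-1}$ for $i<l$.

We claim that $\sum_lK_{il}\omega_l=1$ for every $i$. By (1),
$$\omega_i=1-\frac{\kappa_{i-1}}{1+\kappa_{i-1}}-\frac{\kappa_i}{1+\kappa_i}.$$
Downward induction on $i$ gives $\sum_{l>i}K_{il}\omega_l=\kappa_i/(1+\kappa_i)$. Indeed, both sides vanish at $i=k$, and the induction step is
$$\kappa_i\Big(\omega_{i+1}+\frac{\kappa_{i+1}}{1+\kappa_{i+1}}\Big)=\frac{\kappa_i}{1+\kappa_i}.$$
Symmetrically, $\sum_{l<i}K_{il}\omega_l=\kappa_{i-1}/(1+\kappa_{i-1})$. This proves the claim.

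Finally, with $y_i=z_i\sqrt{\bar f_i}/\omega_i$,
$$\bar V(z)\le\sum_{i,l}\omega_i\omega_lK_{il}\,\frac{y_i^2+y_l^2}{2}=\sum_i\omega_iy_i^2.\qquad■$$

**Lemma 4:** $\bar M(\omega)\ge\frac34\bar I$.

**Proof:** We have $4\bar M(\omega)=\sum_{b=0}^k2t_b(\bar f_b+\bar f_{b+1})$. It suffices to prove, for each answer $b$, that
$$2t_b(\bar f_b+\bar f_{b+1})\ \ge\ \mathbb E_\pi(p_b-p_b^3).\tag{4}$$
For $b=0$ and $b=k$, the left side is $2\,\mathbb E_\pi\,p_b(1-p_b)$, and (4) is immediate.

For an interior answer, write $u=\Pr(X<b)$, $p=p_b$ and $v=\Pr(X>b)$. Put
$$A=\mathbb E_\pi(up),\qquad B=\mathbb E_\pi(pv),\qquad D=\mathbb E_\pi(uv).$$
Then $\bar f_b=A+D$, $\bar f_{b+1}=B+D$ and $\bar C_{b,b+1}=D$.

We represent these averages by a single distribution on three answers. Normalize the vector
$$\big(\sqrt{AD/B},\ \sqrt{AB/D},\ \sqrt{BD/A}\big)$$
to a probability vector $(u_*,p_*,v_*)$, and let $W$ be the square of its original sum. Then
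$$A=Wu_*p_*,\qquad B=Wp_*v_*,\qquad D=Wu_*v_*.$$
So $\kappa_b$ is the value of $\kappa$ for $(u_*,p_*,v_*)$, and Lemma 2 gives
$$2t_b(\bar f_b+\bar f_{b+1})\ \ge\ W(p_*-p_*^3).\tag{5}$$

It remains to compare the right side with the true average. First,
$$\mathbb E_\pi\,p(1-p)=A+B=Wp_*(1-p_*).$$
Second, $p/u$ is nondecreasing in severity and $p/v$ is nonincreasing. Chebyshev's inequality under the measure proportional to $uv\,d\pi$ yields
$$\mathbb E_\pi\,p^2\le AB/D=Wp_*^2.$$
The function $H(x,y)=y+xy/(x+y)$ on the positive quadrant is concave, homogeneous of degree one and nondecreasing in $x$. It satisfies $H(p^2,p(1-p))=p-p^3$. By Jensen's inequality,
$$\mathbb E_\pi(p-p^3)\le H\big(\mathbb E_\pi p^2,\ \mathbb E_\pi p(1-p)\big)\le W(p_*-p_*^3).$$
Together with (5), this proves (4). ■

### A.4 One scale for all severities

**Theorem 1:**

(a) For every ordered family, some $w\in[0,1]^k$ satisfies (3) with $c=3/4$. Hence every questionnaire with ordered families has a scale with guarantee 3/4.

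(b) For every $c>3/4$, some questionnaire with ordered families has no scale with guarantee $c$.

**Proof:** (a) First let the family be finite and strictly positive. The function
$$\Psi(w,\pi)=2\bar M(w)-\bar V(w)-\tfrac34\bar I$$
is concave in $w\in[0,1]^k$ and linear in $\pi$. For every $\pi$, Lemmas 3 and 4 give $\Psi(\omega,\pi)\ge0$. By the minimax theorem, one $w$ has $\Psi(w,\pi)\ge0$ for all $\pi$. Taking point masses gives (3).

If some probabilities vanish, apply the Markov kernel proportional to $\eta^{|a-b|}$, where $0<\eta<1$. It is positive and TP$_2$, so the preceding case applies. Let $\eta\to0$ and take a convergent subsequence of the weights.

For an infinite family, each $p$ defines a closed subset of $[0,1]^k$. These subsets have the finite intersection property, so they have a common point. The statement about questionnaires follows from Lemma 1(a).

(b) For the geometric distribution $p_b=(1-\rho)\rho^b$, $b\ge0$, with all weights equal to one,
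$$M=\frac{\rho}{1-\rho^2},\qquad V=\frac{\rho}{(1-\rho)^2},\qquad I=\frac{\rho}{1+\rho+\rho^2}.$$
Thus $M^2/(VI)=(1+\rho+\rho^2)/(1+\rho)^2$, which tends to $3/4$ as $\rho\to1$. We can therefore fix $\rho$ and $L$ so that $p_b\propto\rho^b$ on $\{0,\dots,L\}$ has
$$e_0:=\frac{M_p(\mathbf 1)^2}{V_p(\mathbf 1)I_p}<c.$$

Take the ordered family of translates of $p$ by $n=0,\dots,N-1$, with $k=N+L-1$, and let $\pi$ be uniform. Let $\gamma=M_p(\mathbf 1)/V_p(\mathbf 1)$. For $w\ge0$, consider
$$\sum_n\big[M_n(w)-\gamma\operatorname{Cov}_n(w\cdot x,X)\big].\tag{6}$$
For $L\le l\le N$, the coefficient of $w_l$ in (6) is $M_p(\mathbf 1)-\gamma V_p(\mathbf 1)=0$. Fewer than $2L$ other coefficients remain, and they are bounded independently of $N$.

Put $\Sigma=\sum_nV_n(w)$. All item covariances are nonnegative, so $w_l^2\min_{1\le i\le L}f_i\le\Sigma$ for every $l$, where $f_i$ refers to $p$. Hence (6) is $O(\sqrt\Sigma)$. By Cauchy–Schwarz,
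$$\sum_nM_n(w)\le\Big(\gamma\sqrt{NV_p(\mathbf 1)}+O(1)\Big)\sqrt\Sigma.$$
It follows that $\bar M^2/(\bar V\bar I)\le e_0+O(N^{-1/2})$, uniformly in $w$. Take $N$ large and apply Lemma 1(b). ■

### A.5 The logistic graded response model

**Theorem 2:**

(a) In the logistic graded response model, let $t_0=t_k=1$ and $t_b=\tanh((\tau_{b+1}-\tau_b)/4)$ for $1\le b<k$. Then $t_b=\sup_\theta p^\theta_b$, and the weights
$$w_i=\tfrac6{11}(t_{i-1}+t_i)$$
satisfy (3) with $c=9/11$.

(b) For a single question with $k=2$ and $\tau_2-\tau_1=\log3$, no scale has a guarantee above $8/9$.

**Proof:** (a) Let $\pi$ be a point mass at any $\theta$. Then
$$\kappa_b^2=\frac{(1-F_b)F_{b+1}}{F_b(1-F_{b+1})}=e^{-(\tau_{b+1}-\tau_b)}.$$
So the numbers $t_b$ in (1) are those stated, and $\omega$ does not depend on $\theta$. Lemma 2 identifies $t_b$ as the peak height for interior answers, and the two end answers have supremum 1. In particular, $d_i=p_{i-1}+p_i\le2\omega_i$.

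Write $M=M_p(\omega)$, $V=V_p(\omega)$ and $I=I_p$. Apply Lemma 3 to $z=\omega-d/4$ and use (2):
$$V-\frac M2+\frac I{16}\ \le\ M-\frac I2+\frac1{16}\sum_i\frac{d_i^2f_i}{\omega_i}\ \le\ M-\frac I2+\frac I8.$$
Thus $V\le\frac32M-\frac7{16}I$. For $w=\frac{12}{11}\omega$, Lemma 4 now gives
$$2M_p(w)-V_p(w)\ \ge\ \frac{48}{121}M+\frac{63}{121}I\ \ge\ \frac9{11}I.$$

(b) Normalize $w_1+w_2=1$. By reflection, assume $w_1\le1/2$. As $\theta\to-\infty$, we have $f_1\sim I\sim F_1$ and $f_2\sim C_{12}\sim F_1/3$. The efficiency tends to
$$\frac{(2w_1+1)^2}{3(2w_1^2+1)}.$$
This is at most $8/9$, because $(2w_1-1)(2w_1-5)\ge0$. ■

### A.6 Equal increments and weaker ordering

**Theorem 3:** Let $c_k=4k/(k+1)^2$.

(a) For an arbitrary family, the equal weights $w_i=2/(k+1)$ satisfy (3) with $c=c_k$.

(b) For every $c>c_k$, there is a single logistic graded response question with $k+1$ answers on which equal weights do not have guarantee $c$.

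(c) For every $c>c_k$, there is a questionnaire with $k+1$ answers per question and stochastically increasing families on which no scale has guarantee $c$.

**Proof:** (a) Let $\Delta=|X-X'|$ for two independent answers. Then $M_p(\mathbf 1)=\frac12\mathbb E\Delta$ and $V_p(\mathbf 1)=\frac12\mathbb E\Delta^2$.

The quantity $3I_p$ is the probability that three independent answers are not all equal. In that event at least two of the three pairs differ, so $I_p\le\frac12\Pr(\Delta\ge1)$. Also
$$\Delta^2+k\,\mathbf 1\{\Delta\ge1\}\le(k+1)\Delta.$$
Hence $(k+1)M_p(\mathbf 1)-V_p(\mathbf 1)\ge kI_p$. Multiply by $4/(k+1)^2$.

(b) Let $\tau_1=0$, and let $\tau_2,\dots,\tau_k$ approach $\log(k+1)$. As $\theta\to-\infty$, the ratios $M_p(\mathbf 1)/F_1$, $V_p(\mathbf 1)/F_1$ and $I_p/F_1$ approach $2k/(k+1)$, $k$ and $1$. The efficiency approaches $c_k$.

(c) Write $\delta_b$ for the point mass at $b$, and let $\eta=1/(4n)$. Consider the distributions
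$$(1-\eta)\delta_0+\eta\delta_k,\qquad \tfrac{1-\eta}2(\delta_{i-1}+\delta_i)+\eta\delta_k\quad(i=1,\dots,k).$$
They are stochastically increasing in this order. Give them probabilities proportional to $n,1,\dots,1$, and normalize $\sum_iw_i=1$. As $n\to\infty$, uniformly in $w$,
$$\frac{\bar M^2}{\bar V\bar I}\ \to\ \frac{4}{(1+\sum_iw_i^2)(k+1)}\ \le\ c_k.$$
Apply Lemma 1(b). ■

### A.7 Other forms of change

In this subsection the change need not be a shift. Efficiency is defined as in Section 4.2, using the derivative and the Fisher information of the actual change.

**Theorem 4:**

(a) Let the families be ordered, and let $\alpha,\beta>0$. Suppose the change is differentiable and preserves supports. Suppose that in question $j$ every finite $\operatorname{logit}F_i$ rises at rate at least $\alpha a_j$, and every finite $\log p_b$ changes at absolute rate at most $\beta a_j$. Then the scale of Theorem 1 has guarantee $\alpha^2/(8\beta^2)$.

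(b) Let $g$ be a positive, continuously differentiable, log-concave density on $\mathbb R$, with distribution function $G$. Consider questions with $F_i=1-G(\tau_i-\theta)$, where a change moves $\theta_j$ by $a_j\varepsilon$. There is a $c>0$ such that all these questionnaires have a scale with guarantee $c$ if and only if $g'/g$ is bounded.

**Proof:** (a) The weights are nonnegative, so the mean of the scale has derivative at least $\alpha\mathbf M$. Write the variance of the likelihood score as half the mean squared difference of two independent copies. This bounds the information in question $j$ by
$$2\beta^2a_j^2\Big(1-\sum_bp_b^2\Big)\le6\beta^2a_j^2I_p.$$
Now use $\mathbf M^2/\mathbf V\ge\frac34\mathbf I$.

(b) Log-concavity makes $g(y-\theta)$ TP$_2$, so the families are ordered. The logits rise with $\theta$ at rate $\lambda(\tau_i-\theta)$, where
$$\lambda=\frac g{G}+\frac g{1-G}.$$
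By log-concavity, the first term is nonincreasing and the second is nondecreasing. Hence $\lambda\ge g(0)$. If $|g'/g|\le\beta$, then $|dp_b/d\theta|\le\beta p_b$, and part (a) applies.

Suppose instead that $g'/g$ is unbounded. By reflection, assume it tends to $-\infty$ at $+\infty$. Where $g'<0$, log-concavity gives $g/(1-G)\ge|g'/g|$, so $\lambda$ is unbounded.

For a binary question with weight $w$, the derivative of the mean, the variance and the information are $w\lambda f$, $w^2f$ and $\lambda^2f$. Choose two severities with $\lambda_2=r\lambda_1$. Choose rational probabilities for them with $\pi_1f_1/(\pi_2f_2)$ arbitrarily close to $r$, where the subscripts refer to the two severities. The pooled efficiency is then arbitrarily close to $4r/(1+r)^2$, and $r$ can be arbitrarily large. The proof of Lemma 1(b) applies unchanged. ■

### A.8 Sample size and consistency

We return to proportional-odds change. Let $\mathbf X,\mathbf X'$ be the answers at the earlier and later visit, independent given the profile and the size of the change. A *change score* is a bounded function $\psi(\mathbf X,\mathbf X')$ that changes sign when the visits are exchanged. It may depend on the profile, but not on the size of the change. Examples are the difference of any bounded index and the sign of that difference.

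**Theorem 5:** Let $S$ be a scale whose weight vectors have entries in $[0,2]$ and satisfy (3) with $c>0$.

(a) Let the profile have any distribution with $\bar{\mathbf I}>0$. Let the change have size $\varepsilon Z$, where $Z$ is bounded and $\mathbb E[Z\mid\text{profile}]=1$. Every change score with positive variance at $\varepsilon=0$ satisfies
$$\lim_{\varepsilon\to0}\frac{(\mathbb E\psi)^2}{\varepsilon^2\operatorname{Var}\psi}\le\frac{\bar{\mathbf I}}2.$$
For $\psi=S(\mathbf X')-S(\mathbf X)$, the limit is at least $c\,\bar{\mathbf I}/2$.

(b) Consider a sequence of questionnaires, profiles and such scales, with a fixed $c$, a bounded number of answers per question, and $\max_ja_j^2/\mathbf I\to0$. Let the change have size $\varepsilon=z/\sqrt{\mathbf I}$, with $z>0$ fixed. Then, for any indexes $T$,
$$\limsup\Pr\big(T(\mathbf X')>T(\mathbf X)\big)\le\Phi\big(z/\sqrt2\big),$$
while
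$$\liminf\Pr\big(S(\mathbf X')>S(\mathbf X)\big)\ge\Phi\big(z\sqrt{c/2}\big).$$
Here $\Phi$ is the standard normal distribution function.

**Proof:** (a) Let $U=\sum_ja_js^j_{X_j}$ be the likelihood score, and let $\mathbb E_0$ denote expectation at $\varepsilon=0$. The visits are then exchangeable, so $\mathbb E_0\psi=0$. Expanding the likelihood of the later visit gives
$$\mathbb E\psi=\varepsilon\,\mathbb E_0[\psi\,U(\mathbf X')]+O(\varepsilon^2)=\frac\varepsilon2\,\mathbb E_0\big[\psi\,(U(\mathbf X')-U(\mathbf X))\big]+O(\varepsilon^2).$$
Since $\mathbb E_0(U(\mathbf X')-U(\mathbf X))^2=2\bar{\mathbf I}$, Cauchy–Schwarz proves the upper bound.

For the difference of $S$, the mean is $\varepsilon\bar{\mathbf M}+O(\varepsilon^2)$ and the variance tends to $2\bar{\mathbf V}$. Averaging (3) gives $\bar{\mathbf M}^2/\bar{\mathbf V}\ge2\bar{\mathbf M}-\bar{\mathbf V}\ge c\,\bar{\mathbf I}$.

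(b) A shift by $\delta$ changes each $p_b$ by a factor between $e^{-|\delta|}$ and $e^{|\delta|}$. It therefore changes each $f_i$ and $C_{il}$ by a factor between $e^{-2|\delta|}$ and $e^{2|\delta|}$. Here all shifts tend to zero uniformly. So the difference of $S$ has mean $\varepsilon\mathbf M(1+o(1))$ and variance $2\mathbf V(1+o(1))$.

From $c\mathbf I\le2\mathbf M\le2\sqrt{\mathbf V\mathbf I}$ we get $\mathbf V\ge c^2\mathbf I/4$. The independent summands are thus uniformly $o(\sqrt{\mathbf V})$. Lindeberg's central limit theorem shows that the difference is positive with probability
$$\Phi\Big(z\sqrt{\mathbf M^2/(2\mathbf V\mathbf I)}\Big)+o(1).$$
This proves the bound for $S$.

Let $\Lambda$ be the log-likelihood ratio of the later answer distribution to the earlier one. For each unordered pair of distinct answer patterns, $T$ increases on at most one of its two orderings. An ordering of larger probability is one on which $\Lambda$ does not decrease. Hence
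$$\Pr\big(T(\mathbf X')>T(\mathbf X)\big)\le\Pr\big(\Lambda(\mathbf X')\ge\Lambda(\mathbf X)\big).$$
Up to an additive constant, $\Lambda/\varepsilon$ is itself a scale. Its weights in question $j$ are the averages of $d_i$ over shifts between $0$ and $a_j\varepsilon$, and these equal $d_i(1+o(1))$ uniformly. By (2), it has $\mathbf M=\mathbf I(1+o(1))$ and $\mathbf V=\mathbf I(1+o(1))$. The same central limit argument gives the limit $\Phi(z/\sqrt2)$. ■
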